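# The Activity of Jumps in Rough Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The roughness signature function of Christensen (2024) recovers the index of the most active component of an observed path. It leaves open the activity of jumps that lie beneath a rough component, and for volatility the path itself is not observed. This paper determines exactly how much $n$ prices reveal about such jumps. Log-variance is the sum of a Gaussian Volterra process with index $H$, correlated with the price, and a Lévy process with Blumenthal–Getoor index $\beta<1/H$. We prove local asymptotic normality for the Lévy measure. Prices carry the same information as an exact record of the volatility jumps above an explicit threshold, and no first-order information about the smaller ones. The optimal rate for $\beta$ is $n^{H\beta/(4H+2)}(\log n)^{-\beta/4}$, and a leverage correlation $\rho$ multiplies the information by $(1-\rho^2)^{-\beta/(4H+2)}$. We construct an estimator that attains the optimal rate and variance without knowledge of any parameter.

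**Keywords:** Rough volatility, Volatility jumps, Blumenthal–Getoor index, Leverage effect, Local asymptotic normality, Efficiency.

## 1 Introduction

In this paper, we determine how accurately the activity of volatility jumps can be estimated from prices when volatility is also rough. Gatheral et al. (2018) describe volatility as a continuous process much rougher than Brownian motion. Todorov and Tauchen (2011) describe it as a very active jump process. Christensen (2024) puts both in one model and asks for the roughness $H$ of the continuous part and the activity $\beta$ of the jumps. When both parts are present, his signature function at power $p$ converges to $\min(H,1/p)$, which does not involve $\beta$. His theory also assumes that the process is observed, and his three volatility proxies give three different answers.

We work with prices directly. The main result identifies a threshold $u_n$, including its constant, that splits the volatility jumps in two. Jumps above $u_n$ are as informative as if their sizes had been recorded without error. Jumps below $u_n$ contribute nothing to first order. The best possible estimator of $\beta$ therefore behaves like the Hill (1975) estimator of the unobserved jumps above $u_n$. We construct an estimator with this property from prices alone. The results cover all $H\in(0,1)$ and $\beta\in(0,2)$ for which the continuous part is the more active one. They allow leverage and asymmetric jumps.

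The closest earlier work concerns directly observed processes. Jump activity beneath a Brownian component is estimated by Aït-Sahalia and Jacod (2009), Bull (2016) and Mies (2020). For Brownian motion plus a symmetric stable process, Aït-Sahalia and Jacod (2012) study the Fisher information and Bayraktar and Clément (2025) prove local asymptotic normality (LAN). These information calculations rely on independent increments. Mies and Podolskij (2023) construct estimators for observed sums of fractional Gaussian and stable processes, and Bibinger and Sonntag (2023) test for jumps in an observed fractional process.

For latent volatility, Chong et al. (2024) obtain the minimax rate $n^{1/(4H+2)}$ for $H$ in a model without jumps, building on Gloter and Hoffmann (2007). Chong and Todorov (2024) test for roughness with jumps as a nuisance. Bibinger et al. (2017) find the rate at which an isolated volatility jump can be detected. We know of no published information bound or optimal estimator for the jump activity of latent rough volatility.

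The likelihood of our model is intractable, and the proof does not compute it. We instead absorb a jump into an explicit Gaussian transformation of the driving noise, and combine this with Poisson calculus. Several other ingredients are borrowed. Truncation of likelihood ratios comes from sparse detection (Ingster and Suslina, 2003), and whitening before thresholding from Hall and Jin (2010). Matching smoothly thresholded moments to their exact expectations is due to Mies (2020). The use of characteristic functions to remove jump bias follows Jacod and Todorov (2014).

Section 2 describes the model and defines the threshold. Section 3 defines the estimator and states the results. Section 4 discusses their implications, and Section 5 concludes. The proofs are in Appendix A.

## 2 The Visible Jumps

### 2.1 Setup

On $[0,1]$, the log-price $P$ and the log-variance $V$ satisfy

$$
dP_t=e^{V_t/2}\,dW_t,\qquad V_t=X_t+Y_t,\qquad X_t=v(t)+\int_0^t g(t-s)\,dB_s. \tag{2.1}
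$$

Here $W$ and $B$ are Brownian motions with correlation $\rho\in(-1,1)$, and we write $\bar\rho=\sqrt{1-\rho^2}$. The Lévy process $Y$ has no Brownian part. It has jump measure $\mu$, Lévy measure $\nu$, and drift $b_Y$ relative to truncation at one. We put $\tilde\mu=\mu-dt\otimes\nu$. The function $v$ may be random. The three objects $(W,B)$, $Y$ and $v$ are independent.

We observe only the returns $r_i=P_{i/n}-P_{(i-1)/n}$, $1\le i\le n$. Their law is denoted by $\mathbb P_n$.

### 2.2 Assumptions

**Assumption 2.1.** We have $g(t)=t^{H-1/2}L_g(t)$, where $H\in(0,1)$, $L_g\in C^4[0,1]$ and $\eta:=L_g(0)>0$.

**Assumption 2.2.** The function $v$ is continuous on $[0,1]$ and $C^2$ on $(0,1]$. For $j=1,2$ and $p\ge1$, $\|v^{(j)}(t)\|_{L^p}\le K\sqrt p\,t^{H-j}$.

**Assumption 2.3.** On $[-1,1]$, the measure $\nu$ has a density satisfying

$$
\big|\nu(\pm x)-A_\pm x^{-1-\beta}\big|\le Kx^{-1-\beta'},\qquad 0<x\le1,
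$$

where $A_\pm\ge0$, $A_++A_->0$, $\beta\in(0,2)$ and $0<\beta'<\beta/2$. Moreover, $H\beta<1$.

The condition $H\beta<1$ says that $X$ is more active than $Y$. It always holds when $H\le1/2$.

**Remark 2.1.** By letting $v$ carry the contribution of the past, we obtain fractional Brownian motion, the fractional Ornstein–Uhlenbeck process, and the Gaussian semi-stationary process with gamma kernel. The rough Bergomi log-variance of Bayer et al. (2016) is also covered. Assumption 2.3 includes stable and tempered stable jumps, which may be one-sided.

For uniform statements, $\mathcal C_K$ denotes the class of models that satisfy the assumptions with constant $K$ and in which

- $H$, $1-H$, $\beta'$, $\beta/2-\beta'$, $2-\beta$, $1-H\beta$, $1-|\rho|$, $\eta$ and $A_++A_-$ are at least $1/K$;
- $A_\pm$, $|b_Y|$, $\nu(|x|>1)$ and $\|L_g\|_{C^4}$ are at most $K$.

Every model satisfying the assumptions belongs to some $\mathcal C_K$.

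### 2.3 The Visibility Threshold

Define

$$
c=(1-\rho^2)\,\eta^2\,\Gamma(H+\tfrac12)^2,\qquad h_n=\Big(\frac{2}{cn}\Big)^{1/(2H+1)},
$$

$$
J_n=\frac{nh_n}{2(2H+1)\sin\frac{\pi}{2H+1}},\qquad \ell_n=\frac{2(1-H\beta)}{2H+1}\log n .
$$

The *visibility threshold* $u_n$ and the *effective sample size* $N_n$ are given by

$$
u_n^2=\frac{\ell_n}{J_n}=4(1-H\beta)\sin\Big(\frac{\pi}{2H+1}\Big)\frac{\log n}{nh_n},
\qquad N_n=\frac{A_++A_-}{\beta}\,u_n^{-\beta}. \tag{2.2}
$$

Thus $N_n$ is asymptotically the expected number of jumps larger than $u_n$.

The intuition is as follows. At the time scale $h_n$, the sampling noise in realized variance balances the part of $X$ that returns do not explain. A jump of size $x$ at a known time produces a likelihood ratio of about $\exp(x^2J_n/2)$. The chance of a relevant jump in a window of length $h_n$ is about $\exp(-\ell_n/2)$. These two effects cancel at $|x|=u_n$.

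## 3 The Activity Estimator

### 3.1 Definition

A *design* consists of an integer $d\ge4$, a number $\delta>0$, and a nonzero smooth function $\chi$ with values in $[0,1]$ and compact support in $(1,\infty)$.

Group the returns into bins of $k$ returns, each of length $b=k/n$. Let $RV_l$ be the realized variance of bin $l$, and let $\widehat W_l$ be its total return divided by $\sqrt{RV_l}$. Group the bins into $M$ disjoint blocks of $d+2$ bins, each of length $L=(d+2)b$.

Block $j$ gives a vector $D_j\in\mathbb R^{2d+2}$. Its first $d$ coordinates are the second differences of $\log RV_l$, multiplied by $\sqrt k$. Its other coordinates are the $\widehat W_l$, which let the estimator exploit leverage.

To describe the effect of a jump, rescale a block to $[0,1]$ and average the step $1_{[t,1]}$ over each bin. Let $a(t)$ consist of the second differences of these averages, followed by $d+2$ zeros. The first differences are $d+1$ translated tent functions of $t$, at most two of which are nonzero. Hence

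$$
\int_0^1a(t)\,dt=0,\qquad |a(t)|\ge C^{-1}\min(t,1-t). \tag{3.1}
$$

The first $d$ coordinates of a vector $z$ determine $d+1$ first differences up to a common constant. Let $\operatorname{sk}(z)$ be the sum of their cubed deviations from their mean. For first differences $(p,1-p,0,\dots,0)$ with $p\in[0,1]$, this sum is at least $(d-1)(d-3)/(4(d+1)^2)$. Therefore

$$
\operatorname{sk}(a(t))\ge C^{-1}|a(t)|^3. \tag{3.2}
$$

Write $|z|_\Sigma=(z^\top\Sigma^{-1}z)^{1/2}$. Let $\mathcal Z$ consist of the coordinate vectors and their pairwise sums, so that a symmetric matrix is determined by its quadratic form on $\mathcal Z$. Put $\hat\varphi(z)=M^{-1}\sum_je^{iz\cdot D_j}$.

**Step 1 (bin size).** Let $\operatorname{med}(k)$ be the median over $j$ of $|D_{j,1}|/\sqrt k$, and let $k_0=\lfloor n^{2/3}\rfloor$. Let $\tilde H$ be $\log_2(\operatorname{med}(2k_0)/\operatorname{med}(k_0))$, rounded to the nearest multiple of $(\log n)^{-2}$. From now on use $k=\lceil\delta n^{2\tilde H/(2\tilde H+1)}\rceil$.

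**Step 2 (metric).** Take the matrix with quadratic form $-2\log|\hat\varphi(z)|$ on $\mathcal Z$. Round its entries to multiples of $1/\log n$ to obtain $\tilde\Sigma$.

**Step 3 (threshold).** Let $\tilde N=\sum_j\chi(|D_j|_{\tilde\Sigma}/\sqrt{2\log M})$. Let $\tilde\ell$ be $2\log(M/\tilde N)$, rounded to a multiple of $\sqrt{\log n}$.

**Step 4 (tail moments).** Put

$$
F(z)=\chi(|z|_{\tilde\Sigma})\Big(1,\ \log|z|_{\tilde\Sigma},\ \frac{\operatorname{sk}(z)}{|z|_{\tilde\Sigma}^3}\Big),\qquad \bar F=\frac1M\sum_jF\big(D_j/\sqrt{\tilde\ell}\big).
$$

For $\theta=(\lambda_+,\lambda_-,\beta)$, let $\nu_\theta$ have density $\lambda_\pm|x|^{-1-\beta}$ on the two half-lines. Define $m_0(\theta)=\int_0^1\!\int F(xa(t))\,\nu_\theta(dx)\,dt$. With $I_j=\int\chi(y)(\log y)^jy^{-1-\beta}dy$, its three coordinates are

$$
(\lambda_++\lambda_-)I_0\!\int|a|_{\tilde\Sigma}^\beta,\qquad
(\lambda_++\lambda_-)I_1\!\int|a|_{\tilde\Sigma}^\beta,\qquad
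(\lambda_+-\lambda_-)I_0\!\int\operatorname{sk}(a)|a|_{\tilde\Sigma}^{\beta-3}. \tag{3.3}
$$

The ratio $I_1/I_0$ has derivative $-(I_0I_2-I_1^2)/I_0^2<0$ in $\beta$. By (3.2), $m_0$ is therefore a diffeomorphism from $\{\lambda_++\lambda_->0,\ 0<\beta<2\}$ onto its image.

**Step 5 (bias correction).** For $\lambda_\pm\ge0$, let $S_\theta$ be a stable vector with characteristic function $e^{\Psi_\theta}$, where

$$
\Psi_\theta(z)=\int_0^1\!\!\int\big(e^{ixz\cdot a(t)}-1-ixz\cdot a(t)1_{|x|\le1}\big)\nu_\theta(dx)\,dt .
$$

Let $m(\theta,\Sigma)=\mathbb EF(G/\sqrt{\tilde\ell}+S_\theta)$, with $G\sim\mathcal N(0,\Sigma)$ independent of $S_\theta$. Define

$$
z^\top\hat\Sigma(\theta)z=-2\log|\hat\varphi(z)|+2\operatorname{Re}\Psi_\theta(\sqrt{\tilde\ell}\,z)\quad(z\in\mathcal Z),
\qquad \hat m_1(\theta)=m(\theta,\hat\Sigma(\theta))-m_0(\theta).
$$

In $\hat m_1$, a negative $\lambda_\pm$ is replaced by zero. Starting from $m_0^{-1}(\bar F)$, apply the map

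$$
\theta\mapsto m_0^{-1}\big(\bar F-\hat m_1(\theta)\big) \tag{3.4}
$$

$\lceil\log n\rceil$ times. The estimator $\hat\beta_n$ is the last coordinate of the result. If any step is undefined, we set $\hat\beta_n=1$.

### 3.2 Asymptotic Results

Let $s$ be a measurable function with $|s(x)|\le C(1+|\log|x||)$. Let $\mathbb P_n^s$ be the law of the returns when, on $[-1,1]$, the measure $\nu$ is replaced by

$$
\nu_n^s(dx)=\exp\big(N_n^{-1/2}s(x/u_n)\big)\,\nu(dx).
$$

These perturbations act on both sides of the threshold. They include the local changes of $(A_+,A_-,\beta)$. Let $\nu_*$ have density $\beta A_\pm(A_++A_-)^{-1}|x|^{-1-\beta}$ on the two half-lines, and put $\|s\|^2=\int_{|x|>1}s^2\,d\nu_*$.

**Theorem 3.1.** *Under Assumptions 2.1–2.3,*

$$
\log\frac{d\mathbb P_n^s}{d\mathbb P_n}(r_1,\dots,r_n)=\Delta_n(s)-\frac12\|s\|^2+o_{\mathbb P}(1),
$$

*where*

$$
\Delta_n(s)=N_n^{-1/2}\int_0^1\!\!\int_{u_n<|x|\le1}s(x/u_n)\,\tilde\mu(dt,dx)\ \xrightarrow{d}\ \mathcal N(0,\|s\|^2).
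$$

*If $s$ vanishes outside $[-1,1]$, then $\|\mathbb P_n^s-\mathbb P_n\|_{TV}\to0$.*

An observer who saw exactly the jumps above $u_n$ would obtain the same expansion, with the same random variable $\Delta_n(s)$. That observer could compute the Hill estimator

$$
\beta_n^{\rm Hill}=\frac{\#\{t:u_n<|\Delta Y_t|\le1\}}{\sum_{t:\,u_n<|\Delta Y_t|\le1}\log(|\Delta Y_t|/u_n)} .
$$

**Theorem 3.2.** *Let Assumptions 2.1–2.3 hold.*

1. *For every fixed design, $\sqrt{N_n}(\hat\beta_n-\beta)$ converges to a centered normal law, whose variance is given in (A.15).*
2. *There is a deterministic sequence of designs, the same for all models, along which*
$$
\sqrt{N_n}\,(\hat\beta_n-\beta_n^{\rm Hill})\xrightarrow{\mathbb P}0,\qquad \frac{\sqrt{N_n}}{\beta}(\hat\beta_n-\beta)\xrightarrow{d}\mathcal N(0,1),
$$
*uniformly on every $\mathcal C_K$.*

**Corollary 3.1.** *Let the loss $\mathsf l\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. For all sufficiently large $K$,*

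$$
\lim_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal C_K}\ \mathbb E\,\mathsf l\Big(\frac{\sqrt{N_n}}{\beta}(T_n-\beta)\Big)=\mathbb E\,\mathsf l(\mathcal N(0,1)),
$$

*where $T_n$ ranges over all functions of the returns. The lower bound holds locally at every model, even if $g$, $\rho$ and the law of $v$ are known.*

**Remark 3.1.** For a fixed model, Theorem 3.2 remains true if $P$ has a locally bounded adapted drift. Write $W=\rho B+\bar\rho B'$. After localization, a Girsanov transformation of $B'$ removes the drift and leaves the law of $(B,Y,v)$ unchanged. Our proofs express $\hat\beta_n$ through $Y$ up to $o_{\mathbb P}(N_n^{-1/2})$, and such an expansion survives the change of measure.

## 4 Discussion

Rough volatility hides jump activity very effectively. For $\beta=1.5$, the exponent of the optimal rate is $3/16$ when $H=1/2$ and $1/16$ when $H=0.1$.

To see the magnitudes, we evaluate (2.2) for one year of one-second returns, $n=252\times23400$, with $\beta=1.5$. We let $X$ be a fractional Brownian motion with unit variance at one year. The values below come from the asymptotic formula and not from a simulation.

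| $H$ | $\rho$ | $u_n$ |
|---|---|---|
| 0.5 | 0 | 0.07 |
| 0.1 | 0 | 0.62 |
| 0.1 | −0.9 | 0.31 |

In the second row, a jump must multiply or divide the variance by about $1.9$ before it becomes informative. A failure to find small jumps in a return-based volatility measure is therefore weak evidence that they are absent.

Leverage helps because returns reveal the part of $X$ driven by $W$. In the third row, the effective sample is about $2.8$ times that of the second. Theorem 3.1 shows that nothing further can be gained from leverage, for example through the skewness of individual returns.

## 5 Conclusion

We have found the exact asymptotic information that prices contain about the small jumps of fractional volatility, and an estimator of their activity that uses all of it. The model has constant volatility of volatility, and it excludes price jumps and microstructure noise. The sequence of designs in Theorem 3.2(2) comes from a diagonal argument, so the choice of a design in finite samples remains open.

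## Appendix A. Proof of Asymptotic Results

### A.1 Preliminaries

We drop the index $n$ from $h,J,\ell,u,N$. The exponent $\kappa>0$ is small and fixed, while $\iota>0$ can be taken arbitrarily small. Both may change from line to line.

We write $Z\preceq y$ if $\|Z\|_{L^p}=O(n^\iota y)$ for all $p$ and $\iota$, uniformly in any other indices. Polynomially many such bounds imply $|Z|\le n^\iota y$ simultaneously, with probability tending to one.

Fix $\gamma$ with $H\beta<\gamma<\min(1,2H)$. From (2.2),

$$
\begin{gathered}
J\asymp nh\asymp h^{-2H},\qquad u\asymp h^H\sqrt{\log n},\qquad N\asymp h^{-H\beta}(\log n)^{-\beta/2},\\
e^{-\ell/2}\asymp h^{1-H\beta},\qquad Nh^\gamma+Nu^2=O(n^{-\kappa}).
\end{gathered}\tag{A.1}
$$

We use three facts about a Poisson measure $\mu$ with intensity $\mathsf m$ (Last and Penrose, 2017, Chapters 4, 18 and 19). Write $\mathsf D_yU=U(\mu+\delta_y)-U(\mu)$.

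- *Mecke formula:* $\mathbb E\int f(y,\mu)\,\mu(dy)=\int\mathbb Ef(y,\mu+\delta_y)\,\mathsf m(dy)$.
- *Poincaré inequality:* $\operatorname{Var}U\le\mathbb E\int(\mathsf D_yU)^2\,\mathsf m(dy)$.
- *Perturbation formula:* if the intensity is $(1+tf)\mathsf m$, with $f\ge-1$ bounded and integrable, then $\frac d{dt}\mathbb E_tU=\int\mathbb E_t[\mathsf D_yU]f(y)\,\mathsf m(dy)$ for bounded $U$.

Put $H_+=H+\frac12$ and $g_H(t)=\eta t^{H-1/2}$. Convolution with $g_H$ is $\eta\Gamma(H_+)$ times fractional integration of order $H_+$. The difference $g-g_H$ is $t^{H_+}$ times a $C^3$ function, so its fractional integral of order $2-H_+$ is $t^2$ times a $C^3$ function. Differentiating twice gives

$$
g=g_H+g_H*\varkappa,\qquad\varkappa\in C^1[0,1]. \tag{A.2}
$$

The resolvent $\tilde\varkappa$, defined by $\tilde\varkappa+\varkappa+\varkappa*\tilde\varkappa=0$, is also $C^1$.

The constant in $J$ solves two dual variational problems. Define

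$$
\|f\|_*^2=\frac1{2\pi}\int|\hat f(y)|^2\big(|y|^{1-2H}+y^2\big)dy,\qquad
j_H=\frac1{2\pi}\int\frac{dy}{|y|^{1-2H}+y^2}=\frac1{(2H+1)\sin\frac\pi{2H+1}} .
$$

Since $ch^{2H}=2/(nh)$, we have $J=j_H/(ch^{2H})$.

**Lemma A.1.**

1. *Over smooth $\phi$ equal to $0$ near $-\infty$ and to $1$ near $+\infty$, the infimum of*
$$
\frac1{2\pi}\int|\widehat{\phi'}(y)|^2|y|^{2H-1}dy+\|1_{[0,\infty)}-\phi\|_2^2
$$
*is $j_H$.*
2. *Every compactly supported Lipschitz $f$ satisfies $f(t)^2\le j_H\|f\|_*^2$. The constant is sharp among $f\in C_c^\infty$ with $\int f=0$.*

*Proof.* In part 1, the second term is $(2\pi)^{-1}\int|1-\widehat{\phi'}|^2y^{-2}dy$. Pointwise minimization gives $\widehat{\phi'}=(1+|y|^{1+2H})^{-1}$ and the value $j_H$. This minimizer differs from any admissible $\phi$ by an element of the Sobolev space of order $H_+$, in which $C_c^\infty$ is dense.

The inequality in part 2 is Cauchy–Schwarz. It is sharp because Fourier transforms of test functions are dense in the weighted $L^2$ space. The integral of $f$ can be removed at negligible cost, since $\|R^{-1}f(\cdot/R)\|_*\to0$ as $R\to\infty$. ∎

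### A.2 Jumps Below the Threshold

Let $\mathsf I_i=((i-1)/n,i/n]$ and $1_\tau=1_{[\tau,1]}$. Conditioning on $(B,Y,v)$ gives

$$
r_i=\rho\int_{\mathsf I_i}e^{V_t/2}dB_t+\bar\rho\,\sigma_i\zeta_i,\qquad\sigma_i^2=\int_{\mathsf I_i}e^{V_t}dt, \tag{A.3}
$$

where $\zeta$ is a standard normal vector independent of $(B,Y,v)$. Write $\omega=(B,\zeta)$.

Let $\Phi$ be a smooth compactly supported function of the returns with $|\Phi|\le1$, written as $\Phi(Y,\omega)$. All bounds in this subsection are uniform in $\Phi$. They are also uniform over Lévy processes $Y$ for which $|b_Y|$ and $\int(1\wedge x^2)\,d\nu$ are bounded.

**Splitting a jump.** Fix $\varepsilon\in(0,1/2)$. Choose $\phi$ within a factor $1+\varepsilon/2$ of the infimum in Lemma A.1, with $\phi'$ supported in $[-R,R]$. Put

$$
\phi_\tau(t)=\phi\Big(\frac{t-(\tau\vee Rh)}h\Big),\qquad\psi_\tau=1_\tau-\phi_\tau .
$$

Let $\psi_i$ be the average of $\psi_\tau$ on $\mathsf I_i$. The *window* $\mathcal W_\tau$ consists of the $i\le n$ for which $\mathsf I_i$ meets $[\tau-2Rh,\tau+2Rh]$. It has $O(J)$ elements and covers the support of $\psi_\tau$.

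There is a function $f_\tau$ with $g*f_\tau=\phi_\tau$ on $[0,1]$ such that, for large $n$,

$$
|f_\tau(t)|\le C(h+|t-\tau|)^{-H_+},\qquad
\frac{\|f_\tau\|_2^2}{\bar\rho^2}+\frac12\sum_i\psi_i^2\le(1+\varepsilon)J\quad\text{if }\tau\ge Rh. \tag{A.4}
$$

For the kernel $g_H$, take the fractional derivative $f^H_\tau$ of $\phi_\tau$ of order $H_+$, divided by $\eta\Gamma(H_+)$. The bounds then follow from scaling, Plancherel's identity and $\sum\psi_i^2\le n\|\psi_\tau\|_2^2$. For the kernel $g$, add $\tilde\varkappa*f^H_\tau$. Integration by parts bounds this term by $C(h+|t-\tau|)^{1-H_+}$, so its $L^2$ norm is bounded.

**A Gaussian flow.** Let $e_i=\sqrt n\,1_{\mathsf I_i}$ and put

$$
\xi_i=\rho\int e_i\,dB+\bar\rho\zeta_i,\qquad B^\perp_t=B_t-\rho\sum_i\xi_i\int_0^te_i .
$$

The vector $\xi$ is standard normal and independent of $B^\perp$. The derivative of $B^\perp$ has covariance operator $I-\rho^2\Pi_n$, where $\Pi_n$ projects onto the span of the $e_i$.

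Let $\Pi$ project onto the vectors that are supported on $\mathcal W_\tau$ and sum to zero. Put $\Lambda=\frac12\Pi\operatorname{diag}(\psi_i)\Pi$. Define a flow $T_x$ on $\omega$ by

$$
B^\perp\mapsto B^\perp+x\int_0^\cdot f_\tau,\qquad\xi\mapsto e^{x\Lambda}\xi .
$$

The first part imitates the smooth part of a jump, and the second imitates its local part. Rescaling $\xi$ also disturbs future volatility through the leverage, and the projection $\Pi$ keeps this disturbance small.

The law of $T_x\omega$ has density $\mathcal L_{\tau,x}$ with respect to that of $\omega$, where

$$
\log\mathcal L_{\tau,x}=xZ_\tau-\tfrac12x^2K_{\tau\tau}-x\operatorname{tr}\Lambda+\tfrac12\xi^\top(I-e^{-2x\Lambda})\xi .
$$

The $Z_\tau$ are centered Gaussian linear functionals of $B^\perp$, with covariances $K_{\tau\tau'}=\langle f_\tau,(I-\rho^2\Pi_n)^{-1}f_{\tau'}\rangle$. By (A.4),

$$
|K_{\tau\tau'}|\le CJ\varrho(\tau-\tau'),\qquad\varrho(t):=(1+|t|/h)^{-\gamma},\qquad\int_{-1}^1\varrho\le Ch^\gamma. \tag{A.5}
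$$

Let $|x|\le u$. Under the law of $T_x\omega$, the first $x$-derivative of $\log\mathcal L_{\tau,x}$ has $L^p$ norms $O(\sqrt J)$, and the higher derivatives have $L^p$ norms $O(J)$. Gaussian integration gives $\mathbb E\mathcal L_{\tau,x}^3\le e^{Cx^2J}$. Hence, for $j\ge0$,

$$
\|\partial_x^j\mathcal L_{\tau,x}\|_{L^1}\le C_jJ^{j/2},\qquad\|\partial_x^j\mathcal L_{\tau,x}\|_{L^2}\le C_jJ^{j/2}e^{Cx^2J}. \tag{A.6}
$$

The variable $\log\mathcal L_{\tau,x}(T_x\omega)$ has variance $O(\ell)$. For $\tau\ge Rh$, (A.4) shows that its mean is

$$
\tfrac12x^2K_{\tau\tau}+x^2\operatorname{tr}\Lambda^2\,(1+O(u))\le\tfrac12(1+\varepsilon+o(1))\,x^2J. \tag{A.7}
$$

The next lemma shows that the flow has almost the same effect on the returns as a jump.

**Lemma A.2.** *Let $\vartheta:\mathbb R\to[0,1]$ be 1-Lipschitz and $\Theta=\vartheta(\log\mathcal L_{\tau,x})$. Uniformly in $\vartheta$, $\tau$ and $|x|\le u$,*

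$$
\mathbb E\big[\Phi(Y+x1_\tau,\omega)\,\Theta(T_x\omega)\big]=\mathbb E\big[\Phi(Y,\omega)\,\Theta\,\mathcal L_{\tau,x}\big]+O(n^\iota u).
$$

*Proof.* The flow moves $B$ within a finite-dimensional Cameron–Martin subspace. Given $(Y,v)$, the functionals in (A.3) are Malliavin smooth. They therefore have smooth versions along this subspace, whose derivatives are the Malliavin derivatives.

*Step 1: the mismatch.* Adding a deterministic function $f$ to $V$ changes $r_i$ at the rate $\sigma_iR_i(f)$, where

$$
R_i(f)=\frac\rho{2\sigma_i}\int_{\mathsf I_i}e^{V/2}f\,dB+\frac{\bar\rho\,\zeta_i}{2\sigma_i^2}\int_{\mathsf I_i}e^Vf\,dt .
$$

Put $\dot\xi=\Lambda\xi$ and $g_j=g*e_j$. Along the flow, $dB$ moves at the rate $(f_\tau+\rho\sum_j\dot\xi_je_j)\,dt$, and $\zeta_i$ moves at the rate $\bar\rho\dot\xi_i-\rho\langle f_\tau,e_i\rangle/\bar\rho$. The derivative of $r_i$ in the direction $1_\tau$, minus its derivative along the flow, is thus $\bar\rho\sigma_i\mathcal E_i$, where

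$$
\bar\rho\,\mathcal E_i=\big(R_i(\psi_\tau)-\dot\xi_i\big)-\rho\sum_j\dot\xi_jR_i(g_j)-\rho\int_{\mathsf I_i}\Big(\frac{e^{V/2}}{\sigma_i}-\sqrt n\Big)\big(f_\tau+\rho\sqrt n\,\dot\xi_i\big)dt. \tag{A.8}
$$

*Step 2: the Euclidean norm satisfies $|\mathcal E|\preceq1$.* Let $y_i=1\wedge\operatorname{osc}_{\mathsf I_i}(v+Y)$. The variables $1\wedge(\operatorname{osc}_{\mathsf I_i}Y)^2$ are independent with means $O(1/n)$. Together with Assumption 2.2, this gives $\sum y_i^2\preceq1$. Adding one jump to $Y$ does not affect this bound.

Condition on $(Y,v)$, and divide out the value of $e^{(X-v)/2}$ at the left endpoint of $\mathsf I_i$. The Burkholder–Davis–Gundy inequality then gives, in conditional $L^p$,

$$
\|R_i(f)\|_{L^p}\le C_p\sup_{\mathsf I_i}|f|,\qquad\|R_i(1)-\xi_i/2\|_{L^p}\le C_p(n^{-H}+y_i).
$$

The $L^2(\mathsf I_i)$ norm of $e^{V/2}/\sigma_i-\sqrt n$ obeys the second bound as well.

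For the first term of (A.8), write

$$
R_i(\psi_\tau)-\dot\xi_i=R_i(\psi_\tau-\psi_i)+\psi_i\big(R_i(1)-\xi_i/2\big)+\big(\psi_i\xi_i/2-\dot\xi_i\big).
$$

Each of these three vectors has norm $\preceq1$. For the first, $\psi_\tau$ has bounded variation. For the second, $|\mathcal W_\tau|n^{-2H}\le C$. For the third, $\Lambda-\frac12\operatorname{diag}(\psi_i)$ has bounded norm and rank at most two.

The last term of (A.8) has norm $\preceq1$ by the same conditional bounds. Here we use $\|f_\tau\|_{L^2(\mathsf I_i)}\le C$ and $\|f_\tau\|_2^2\,n^{-2H}\le C$.

Write the sum in the middle term as

$$
R_i(1)\sum_j\dot\xi_jg_j(i/n)+\sum_j\dot\xi_jR_i\big(g_j-g_j(i/n)\big). \tag{A.9}
$$

Because $\Lambda$ annihilates constants, the Gaussian variable $\sum_j\dot\xi_jg_j(t)$ has variance at most

$$
C\inf_{z\in\mathbb R}\sum_{j\in\mathcal W_\tau}\int_{\mathsf I_j}(g(t-s)-z)^2ds\le Ch^{2H}(1+|t-\tau|/h)^{2H-3}.
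$$

The sum of these variances over $t=i/n$ is $O(nh^{1+2H})=O(1)$.

For the second part of (A.9), note that $\operatorname{osc}_{\mathsf I_i}g_j\le Cn^{-H}(1+|i-j|)^{H-3/2}$. Hölder's inequality and Young's convolution inequality show that its Euclidean norm is $\preceq n^{-H}|\mathcal W_\tau|^{\max(H,1/2)}$. This is bounded by (A.1), which completes Step 2.

*Step 3: integration by parts.* For $y$ between $0$ and $x$, put

$$
\Upsilon(y)=\mathbb E\big[\Phi(Y+y1_\tau,T_{x-y}\omega)\,\Theta(T_x\omega)\big].
$$

The two expectations in the lemma are $\Upsilon(x)$ and $\Upsilon(0)$. Since $\partial r_i/\partial\zeta_i=\bar\rho\sigma_i$, Step 1 gives

$$
\Upsilon'(y)=\mathbb E\big[(\mathcal E\cdot\nabla_\zeta\Phi)\,(\Theta\circ T_y)\,\mathcal L_{\tau,x-y}\big],
$$

with $\mathcal E$ and $\Phi$ evaluated at $(Y+y1_\tau,\omega)$. Integrating by parts in $\zeta$ yields $|\Upsilon'(y)|\le\mathbb E[\mathcal L_{\tau,x-y}\,\mathcal U]$, where

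$$
\mathcal U=|\mathcal E\cdot\zeta-\operatorname{div}_\zeta\mathcal E|+|\mathcal E|\big(|\nabla_\zeta\log\mathcal L_{\tau,x-y}|+|\nabla_\zeta(\Theta\circ T_y)|\big).
$$

Both gradients are $\preceq u\sqrt J\preceq1$. Given $(B,Y,v)$, the vector $\mathcal E$ is a polynomial of degree at most two in $\zeta$. Hence $\mathcal E\cdot\zeta-\operatorname{div}_\zeta\mathcal E$ has degree at most three, and its conditional second moment is at most three times that of $|\mathcal E|$. Hypercontractivity gives $\mathcal U\preceq1$.

Finally, $\|\mathcal L\|_{L^1}=1$ and $\|\mathcal L\|_{L^2}\le n^C$. So $\|\mathcal L\|_{L^q}\le n^\iota$ for $q$ close to one, and Hölder's inequality gives $\Upsilon'=O(n^\iota)$. ∎

Jumps of infinite variation require a second-order version of this estimate.

**Lemma A.3.** *The function $\mathsf e_\tau(x)=\mathbb E\Phi(Y+x1_\tau,\omega)-\mathbb E[\Phi(Y,\omega)\mathcal L_{\tau,x}]$ satisfies $\sup_{|x|\le u}|\mathsf e_\tau''(x)|=O(n^\iota/u)$.*

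*Proof.* We first show that $|\partial_x^j\,\mathbb E[\Phi(Y+x1_\tau,\omega)\mid Y,v]|\le C_jJ^{j/2}$ for every path of $(Y,v)$. Since the path is arbitrary, it suffices to take $x=0$.

Use $B+x\int f_\tau$ as the latent variable, and call it $B$ again. Its joint density with the returns is $\exp(x\int f_\tau dB-x^2\|f_\tau\|_2^2/2)$ times a product of normal densities. Their means and variances are

$$
\rho\int_{\mathsf I_i}e^{(V+x\psi_\tau)/2}(dB-xf_\tau\,dt)\qquad\text{and}\qquad\bar\rho^2\int_{\mathsf I_i}e^{V+x\psi_\tau}dt .
$$

At $x=0$, consider any derivative of the $i$th mean divided by $\sigma_i$, or of the $i$th log-variance. Its $L^p$ norm is at most $C(1_{i\in\mathcal W_\tau}+\|f_\tau\|_{L^2(\mathsf I_i)})$. These bounds are $O(1)$ and their squares sum to $O(J)$.

In a derivative of the log-density, the terms with one such factor are centered and independent given $B$, so their sum is $O(\sqrt J)$ in $L^p$. Terms with several factors occur only from the second derivative on, and their sum is $O(J)$. The exponential factor obeys the same bounds. The $j$th derivative of the density therefore has $L^1$ norm $O(J^{j/2})$, as claimed.

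With (A.6), this gives $u^j|\mathsf e_\tau^{(j)}|\le C_j\ell^{j/2}$. Lemma A.2 with $\vartheta=1$ gives $|\mathsf e_\tau|=O(n^\iota u)$. Apply the Landau–Kolmogorov inequality on $[-1,1]$,

$$
\|f''\|_\infty\le C_j\big(\|f\|_\infty+\|f\|_\infty^{1-2/j}\|f^{(j)}\|_\infty^{2/j}\big),
$$

to $f=\mathsf e_\tau(u\,\cdot)$, and take $j$ large. ∎

**Proposition A.1.** *Let $\mathbb Q_n$ be the law of the returns when the perturbation $s$ is applied only on $u<|x|\le1$ and the drift of $Y$ is $b_Y+o(1)$. Then $\|\mathbb P_n^s-\mathbb Q_n\|_{TV}\to0$.*

*Proof.* By (A.2), the function $t\mapsto t$ equals $g*f$ for some $f\in L^2[0,1]$. A change of $o(1)$ in $b_Y$ is thus a Cameron–Martin shift of norm $o(1)$ in the part of $B$ independent of $W$. Its effect in total variation vanishes.

Put $\bar s(x)=\exp(N^{-1/2}s(x/u))-1$. For large $n$ and $|x|\le u$, we have $|\bar s(x)|\le CN^{-1/2}|x/u|^{-(2-\beta)/2}$. Hence

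$$
\int_{|x|\le u}|\bar s|\,x^2\,d\nu\le C\sqrt N\,u^2. \tag{A.10}
$$

For fixed $\varepsilon_0>0$, we also have $\int_{\varepsilon_0u<|x|\le1}|x\bar s|\,d\nu\to0$ by (A.1). Changes of compensator above $\varepsilon_0u$ can therefore be ignored.

We switch the perturbation on in three ranges, one after the other. In the first two we interpolate through the measures $(1+t\bar s)\nu$, and show that $\frac d{dt}\mathbb E_t\Phi\to0$ uniformly in $t\in[0,1]$ and $\Phi$.

*Range 1: $|x|\le\varepsilon_0u$.* First perturb only on $x_0<|x|\le\varepsilon_0u$. The bounds below do not depend on $x_0$, so we may let $x_0\downarrow0$ for fixed $n$.

Let $\Phi_\tau(x)=\mathbb E_t\Phi(Y+x1_\tau,\omega)$. The identity function is $\int_0^11_\tau\,d\tau$. The perturbation formula, together with the change of compensator, thus gives

$$
\frac d{dt}\mathbb E_t\Phi=\iint\bar s(x)\big[\Phi_\tau(x)-\Phi_\tau(0)-x\Phi_\tau'(0)\big]\nu(dx)\,d\tau .
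$$

Put $\mathcal R_{\tau,x}=\mathcal L_{\tau,x}-1-x\,\partial_x\mathcal L_{\tau,x}|_{x=0}$. By Lemma A.3 and (A.10), the derivative equals

$$
\mathbb E_t\Big[\Phi\iint\bar s\,\mathcal R_{\tau,x}\,\nu(dx)\,d\tau\Big]+O(n^\iota\sqrt N\,u).
$$

The error vanishes by (A.1). If the windows of $\tau$ and $\tau'$ are disjoint, integrating out $\xi$ gives

$$
\mathbb E[\mathcal R_{\tau,x}\mathcal R_{\tau',x'}]=e^{xx'K_{\tau\tau'}}-1-xx'K_{\tau\tau'} .
$$

If they overlap, use (A.6) and Cauchy–Schwarz. In both cases the expectation is at most $Cx^2x'^2J^2\varrho(\tau-\tau')e^{C\varepsilon_0^2\ell}$ in absolute value. The double integral therefore has second moment at most $CNh^\gamma\ell^2e^{C\varepsilon_0^2\ell}$. We fix $\varepsilon_0$ so small that this tends to zero.

*Range 2: $\varepsilon_0u<|x|\le(1-\varepsilon)u$.* Here $\bar s=O(N^{-1/2})$ and the range has $\nu$-measure $O(N)$. The derivative is $\iint\bar s\,[\Phi_\tau(x)-\Phi_\tau(0)]\,d\nu\,d\tau$. Times $\tau<Rh$ contribute $O(\sqrt Nh)$, and we omit them.

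Let $Q=e^{(1-\varepsilon)\ell/2}$ and

$$
\Xi_{\tau,x}=\big(1-Q/\mathcal L_{\tau,x}(T_x\omega)\big)_+ .
$$

Since $(1+\varepsilon)(1-\varepsilon)^2<1-\varepsilon$, Chebyshev's inequality and (A.7) give $\mathbb E\Xi_{\tau,x}\to0$ uniformly. Also, $\mathbb E\Xi_{\tau,x}+\mathbb E(\mathcal L_{\tau,x}\wedge Q)=1$. Lemma A.2 with $\vartheta(z)=1\wedge Qe^{-z}$ gives

$$
\Phi_\tau(x)=\mathbb E_t\big[\Phi(Y+x1_\tau,\omega)\,\Xi_{\tau,x}\big]+\mathbb E_t\big[\Phi(Y,\omega)\,(\mathcal L_{\tau,x}\wedge Q)\big]+O(n^\iota u).
$$

Apply the Mecke formula to the first term. The derivative becomes $\mathbb E_t[\Phi\,(\mathcal U_1+\mathcal U_2+\mathcal U_3)]+o(1)$, where

$$
\mathcal U_1=\iint\frac{\bar s\,\Xi}{1+t\bar s}\,\big(d\mu-(1+t\bar s)\,d\nu\,d\tau\big),\qquad
\mathcal U_2=\iint\bar s\,(\Xi-\mathbb E\Xi)\,d\nu\,d\tau,
$$

$$
\mathcal U_3=\iint\bar s\,\big(\mathcal L\wedge Q-\mathbb E(\mathcal L\wedge Q)\big)\,d\nu\,d\tau .
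$$

Since $\Xi$ depends only on $\omega$, the Poisson isometry gives $\mathbb E\mathcal U_1^2\le C\sup\mathbb E\Xi^2\to0$.

For the other two terms we use Gaussian interpolation. If $(Z,Z')$ is Gaussian with covariance $K$, then $\operatorname{Cov}(f(Z),\tilde f(Z'))$ is the integral over $y$ from $0$ to $K$ of $\mathbb E[f'(Z)\tilde f'(Z')]$, computed at covariance $y$. The derivatives of $\Xi$ and $\mathcal L\wedge Q$ in $Z_\tau$ are bounded by $|x|$ and $|x|\mathcal L$, respectively. For disjoint windows, the $\xi$-parts are independent, so

$$
|\operatorname{Cov}(\Xi,\Xi')|\le|xx'K_{\tau\tau'}|,\qquad
|\operatorname{Cov}(\mathcal L\wedge Q,\mathcal L'\wedge Q)|\le|xx'K_{\tau\tau'}|\,e^{|xx'K_{\tau\tau'}|}.
$$

If $|\tau-\tau'|\ge h\ell^{1/\gamma}$, both bounds are $O(\ell\varrho(\tau-\tau'))$ by (A.5). For closer pairs both covariances are at most $Q$, because $\Xi\le1$ and $\mathbb E(\mathcal L\wedge Q)^2\le Q$. Therefore

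$$
\mathbb E\mathcal U_2^2+\mathbb E\mathcal U_3^2\le CN\big(\ell h^\gamma+h\ell^{1/\gamma}Q\big).
$$

This tends to zero, since $NhQ=O(h^{\varepsilon(1-H\beta)})$ by (A.1).

*Range 3: $(1-\varepsilon)u<|x|\le u$.* By the Hellinger bound for Poisson measures, the two laws of these jumps differ in total variation by at most $(\int\bar s^2d\nu)^{1/2}\le C\sqrt\varepsilon$. Here $C$ does not depend on $\varepsilon$. Letting $n\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

### A.3 Jumps Above the Threshold

All estimates in this subsection are uniform on $\mathcal C_K$. Statements about limits hold along any sequence in $\mathcal C_K$ whose parameters converge.

Extend $B$ independently to negative times and put

$$
X^H_t=\eta\int\big((t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\big)\,dB_s .
$$

Let $U_l$ be $b^{-1}$ times the realized variance of $W$ on bin $l$, minus one. Define $\tilde D_j$ like $D_j$, with two replacements. Replace $\log RV_l$ by $U_l$ plus the bin average of $X^H+Y$, and replace $\widehat W_l$ by the increment $\Delta_lW/\sqrt b$. Then

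$$
\tilde D_j=G_j+C_j+S_j,\qquad S_j=\sqrt k\int_{\text{block }j}a(\langle t\rangle)\,dY_t ,
$$

where $\langle t\rangle$ is the fractional part of $t/L$, and $C_j$ collects the terms in $U_l$. The sequence $G_j$ is stationary and Gaussian.

Let $\Sigma_n$ be the covariance of $G_j+C_j$. It depends on $n$ only through $kb^{2H}$. When $k\sim\delta n^{2H/(2H+1)}$, it converges to a positive definite matrix $\Sigma$, and we put

$$
q(t)=\lim_{n\to\infty}\sqrt{k/J}\;|a(t)|_\Sigma .
$$

**Lemma A.4.** *We have $q\le1$. Given $K$ and $\varepsilon$, there are $\delta$ and $d$ such that, throughout $\mathcal C_K$, $q\ge1-\varepsilon$ outside a set of measure $\varepsilon$.*

*Proof.* Measure time in units of $h$. A linear functional of $\tilde D_j/\sqrt k$ responds to a unit jump at time $t$ by some amount $f(t)$. The function $f$ ranges over all continuous functions that are supported in the block, are linear on each bin, and have integral zero. The variance of the part not due to jumps is

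$$
ch^{2H}\Big(\|f\|_*^2+\bar\rho^{-2}\|\rho f^\sharp-f_1\|_2^2\Big). \tag{A.11}
$$

Here $f^\sharp$ is defined by $\int f\,dX^H=\eta\Gamma(H_+)\int f^\sharp\,dB$, so that $|\widehat{f^\sharp}(y)|=|y|^{1/2-H}|\hat f(y)|$. The function $f_1$ comes from the coordinates $\Delta_lW$ and is an arbitrary step function on the bins.

To verify (A.11), use $\operatorname{Var}(\int f^\sharp dB-\int f_1dW)=\bar\rho^2\|f^\sharp\|_2^2+\|\rho f^\sharp-f_1\|_2^2$. The $U_l$ are uncorrelated with the linear terms and have variance $2/k$. They contribute $2(nh)^{-1}\|f'\|_2^2=ch^{2H}\|f'\|_2^2$.

Thus $q^2$ is the supremum of $f(t)^2/j_H$ divided by the bracket in (A.11). Lemma A.1 gives $q\le1$.

Conversely, take a nearly extremal $f$ in Lemma A.1(2), and a compactly supported smooth approximation of $\rho f^\sharp$. As $\delta\to0$, the piecewise linear interpolants of the translates of $f$ converge in $\|\cdot\|_*$, uniformly in the translation. Their integrals can be reset to zero at vanishing cost. The step approximations of the second function converge in $L^2$.

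Now take $d$ so large that both supports fit inside the block for all but a fraction $\varepsilon$ of positions. By continuity and compactness, finitely many pairs of functions suffice for all of $\mathcal C_K$. ∎

**Lemma A.5.** *Let $n^\kappa\le k\le n^{1-\kappa}$, and let $o_j$ be the oscillation of $V$ on block $j$. With probability tending to one, for all $j$ with $o_j\le1$,*

$$
k^{-1/2}|D_j-\tilde D_j|\le n^\iota\big(o_j^2+k^{-1}+b^{H+1/2}+b^Hj^{H-2}\big).
$$

*Proof.* Consider a bin starting at $t_0$ and a dyadic number $y\in[1/n,1]$. Let $V^y$ be $V-V_{t_0}$ truncated to $[-y,y]$, and let $P^y=\int_{t_0}^\cdot e^{V^y/2}dW$. On the event that $V$ oscillates by at most $y$ on the bin, the returns are $e^{V_{t_0}/2}$ times the increments of $P^y$. Itô's formula and the Burkholder–Davis–Gundy inequality give

$$
\frac1b\sum_i(\Delta_iP^y)^2-\frac1b\int e^{V^y}dt-U_l\preceq\frac y{\sqrt k},\qquad U_l\preceq\frac1{\sqrt k},\qquad\frac{P^y_{t_0+b}-\Delta_lW}{\sqrt b}\preceq y .
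$$

Take a union bound over the bins and $y$, and expand the logarithm. Up to $n^\iota(o_j^2+1/k)$, the variable $\log(RV_l/b)$ equals the bin average of $V$ plus $U_l$. Up to $n^\iota(o_j+k^{-1/2})$, the variable $\widehat W_l$ equals $\Delta_lW/\sqrt b$.

It remains to replace $X$ by $X^H$. By (A.2), their difference is $v_1+g_H*(\varkappa*dB)$, where $v_1$ satisfies the bounds of Assumption 2.2. On block $j$, the second differences of $v_1$ are $\preceq b^Hj^{H-2}$. Those of the other term are $\preceq b^{H+1/2}$, because $\varkappa*dB\preceq1$ and the second difference of $g_H$ at lag $b$ has $L^1$ norm $O(b^{H+1/2})$. ∎

For the next result, let $k\sim\delta n^{2H/(2H+1)}$ and $\ell'$ be deterministic, with $\ell'/\ell$ converging to a limit in $[1,\infty)$. Define $m$ and $\hat\Sigma$ as in Step 5, with $\ell'$ in place of $\tilde\ell$. Put

$$
w=\sqrt{\ell'/k}\asymp u,\qquad\theta_n=(LA_+w^{-\beta},\,LA_-w^{-\beta},\,\beta),\qquad\lambda_n=N/M\asymp Nh .
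$$

**Proposition A.2.** *Let $F=F_n$ be bounded in $C^4$ and supported in a fixed compact subset of $\{|z|_\Sigma>1\}$. Then*

$$
\sum_jF(D_j/\sqrt{\ell'})=M\,m(\theta_n,\Sigma_n)+\iint F\big(xa(\langle t\rangle)/w\big)\,\tilde\mu(dt,dx)+o_{\mathbb P}(\sqrt N), \tag{A.12}
$$

*and $\hat\Sigma(\theta_n)-\Sigma_n=o_{\mathbb P}(N^{-1/2})$.*

*Proof. Step 1: the mean for $\tilde D_j$.* In each bin, remove from the $k$ increments of $W$ the at most $2d+2$ directions that are correlated with $G_j$. The remaining sums of squares are independent scaled $\chi^2$ variables, independent of $G_j$.

The coupling of Komlós et al. (1975) matches a centered $\chi^2$ variable with a normal one, up to an error whose $L^p$ norms are logarithmic in the degrees of freedom. We may therefore write

$$
G_j+C_j-G\preceq k^{-1/2},\qquad G\sim\mathcal N(0,\Sigma_n)\text{ independent of }S_j .
$$

By (3.1), the drift and compensator of $Y$ do not enter $S_j$. Hence $\mathbb E(1\wedge|S_j|^2/\ell')\le C\lambda_n$. For each $\varepsilon>0$, the Gaussian tail bound and (A.1) give

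$$
\mathbb P\big(|G|_\Sigma>(1+\varepsilon)\sqrt{\ell'}\big)=o(\lambda_n),\qquad\mathbb P\big(|\tilde D_j|_\Sigma>(1+\varepsilon)\sqrt{\ell'}\big)=O(\lambda_n). \tag{A.13}
$$

The coupling thus changes $\mathbb EF(\tilde D_j/\sqrt{\ell'})$ by $O(n^\iota k^{-1/2}\lambda_n)$.

Next interpolate linearly between $\nu$ and its stable part $\nu^{\rm st}$. Along the interpolation, the derivative of the expectation is given by the difference of the two generators. The total change is at most

$$
CL\int(1\wedge x^2/w^2)\,|\nu-\nu^{\rm st}|(dx)\le CLw^{-\beta'} .
$$

Since $\beta'<\beta/2$, we obtain $M\,\mathbb EF(\tilde D_j/\sqrt{\ell'})=M\,m(\theta_n,\Sigma_n)+o(\sqrt N)$.

*Step 2: the fluctuation for $\tilde D_j$.* Let $z_j=\tilde D_j/\sqrt{\ell'}$, which tends to zero in probability. Put

$$
\mathcal U=\sum_jF(z_j)-\int_0^{ML}\!\!\int F\big(xa(\langle t\rangle)/w\big)\,\mu(dt,dx).
$$

The variance of $\mathcal U$ is at most the sum of its Gaussian and Poisson Poincaré bounds.

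Second differences of bin averages of $X^H$ have summable correlations, and the $\Delta_lW$ are independent. The covariance matrix of $(G_j)_j$ therefore has bounded operator norm. The gradients of the variables $\sqrt k\,U_l$ are orthogonal, with squared norms $4(1+U_l)$. By (A.13), the Gaussian bound is $O(N/\ell)$.

Adding a jump $(t,x)$ in block $j$ changes $\mathcal U$ by

$$
F(z_j+xa/w)-F(z_j)-F(xa/w).
$$

Since $F(0)=0$, this is at most $C(1\wedge|x|/w)(1\wedge|z_j|)$ in absolute value. The Poisson bound is thus $O(N\,\mathbb E(1\wedge|z_1|^2))=o(N)$.

The interval $(ML,1]$ is negligible. This proves (A.12) with $\tilde D_j$ in place of $D_j$.

*Step 3: from $\tilde D_j$ to $D_j$.* Let $x_j$ be the largest absolute jump in block $j$. On a block, $X$ and the compensated jumps below $u$ have oscillation $\preceq u$. The remaining drift is $\preceq u$, and the number of jumps above $u$ is $\preceq1$. Hence $o_j\le n^\iota(u\vee x_j)$ for all $j$, with probability tending to one.

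Only $O_{\mathbb P}(n^\iota)$ blocks have $o_j>1$ or $x_j>1$, and we discard them. For the others, Lemma A.5 gives

$$
|D_j-\tilde D_j|\le n^\iota\big(\epsilon_n+j^{H-2}+1_{x_j>u}\,x_j^2/u\big),\qquad\epsilon_n=h^{\min(H,1/2)} .
$$

Note that $N\epsilon_n^2=O(n^{-\kappa})$. We also discard the first $n^{2\iota}$ blocks.

A remaining block contributes to the difference of the two sums only if $x_j>u$ or $z_j$ lies within $o(1)$ of the support of $F$. By (A.13), there are $O_{\mathbb P}(N)$ such blocks. The first two error terms therefore contribute $O_{\mathbb P}(n^\iota(N\epsilon_n+1))=o_{\mathbb P}(\sqrt N)$.

The last error term contributes at most $Cn^\iota(1\wedge x_j^2/u)$. Because $F$ has compact support, it does so only when $|\tilde D_j|/\sqrt k\le n^\iota(u+x_j^2)$. By (3.1), for any vector $z$ and any $\varsigma>0$,

$$
\int_0^1\nu\big\{x:\ y<|x|\le2y\wedge1,\ |z+xa(t)|\le\varsigma\big\}\,dt\le Cy^{-\beta}\int_0^1\Big(1\wedge\frac\varsigma{y|a(t)|}\Big)dt\le Cy^{-\beta}\Big(\frac\varsigma y\Big)^{1/2}.
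$$

Apply the Mecke formula and sum over dyadic $y\in[u/2,1]$. The expected contribution is at most

$$
n^\iota\sum_y\Big(1\wedge\frac{y^2}u\Big)y^{-\beta}\Big(\frac{u+y^2}y\Big)^{1/2}=O\Big(n^\iota\big(u^{1-\beta}+u^{1/4-\beta/2}+1\big)\Big)=o(\sqrt N).
$$

This proves (A.12).

*Step 4: the covariance.* Since $\int(1\wedge x^2/u)\,d\nu=O(\sqrt N)$, the bounds of Step 3 show that replacing $D_j$ by $\tilde D_j$ changes $\hat\varphi$ by $O_{\mathbb P}(n^\iota(\epsilon_n+\sqrt N/M))$. The resulting average has variance $O(1/M)$, by the Gaussian Poincaré inequality and the independence of the $S_j$. The coupling and interpolation of Step 1 show that its mean is

$$
\exp\big(-\tfrac12z^\top\Sigma_nz+\Psi_{\theta_n}(\sqrt{\ell'}z)\big)+O\big(n^\iota k^{-1/2}+Lk^{\beta'/2}\big).
$$

All these errors are $o_{\mathbb P}(N^{-1/2})$, and the leading term is bounded away from zero. Taking logarithms proves the claim. ∎

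### A.4 Proof of Theorem 3.1

Let $\mathcal Q_n$ be the likelihood ratio of the Poisson measure $\mu$ for the perturbation restricted to $u<|x|\le1$. On this set, $N^{-1/2}s(x/u)\to0$ uniformly and $N^{-1}\int s(x/u)^2d\nu\to\|s\|^2$. Hence

$$
\log\mathcal Q_n=\Delta_n(s)-\tfrac12\|s\|^2+o(1),\qquad\Delta_n(s)\xrightarrow d\mathcal N(0,\|s\|^2).
$$

The limit of $\mathcal Q_n$ has mean one, so the sequence is uniformly integrable. This change of measure alters the drift of $Y$ by $o(1)$. By Proposition A.1,

$$
\frac{d\mathbb P_n^s}{d\mathbb P_n}-\mathbb E[\mathcal Q_n\mid r_1,\dots,r_n]\to0\quad\text{in }L^1 .
$$

We next show that $\Delta_n(s)$ is a function of the returns up to $o_{\mathbb P}(1)$. Approximate $s1_{|x|>1}$ in $L^2(\nu_*)$ by some $s_1\in C_c^\infty(\{|x|>1\})$. By (3.2), there is a smooth $\vartheta$ that vanishes on $(-\infty,0]$ and equals one at every value of $\operatorname{sk}(a(t))/|a(t)|_\Sigma^3$. Put

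$$
F(z)=s_1(|z|_\Sigma)\,\vartheta\Big(\frac{\operatorname{sk}(z)}{|z|_\Sigma^3}\Big)+s_1(-|z|_\Sigma)\,\vartheta\Big(-\frac{\operatorname{sk}(z)}{|z|_\Sigma^3}\Big),
$$

so that $F(xa(t))=s_1(x|a(t)|_\Sigma)$. Proposition A.2 with $\ell'=\ell$ shows that

$$
N^{-1/2}\iint s_1\big(q(\langle t\rangle)x/u\big)\,\tilde\mu(dt,dx)
$$

is a function of the returns up to $o_{\mathbb P}(1)$. By Lemma A.4 and the Poisson isometry, its limiting $L^2$ distance from $\Delta_n(s)$ can be made arbitrarily small.

So $\mathcal Q_n$ is also approximated in probability by functions of the returns. Uniform integrability gives $\mathcal Q_n-\mathbb E[\mathcal Q_n\mid r_1,\dots,r_n]\to0$ in $L^1$. Since $\log\mathcal Q_n$ is tight, the expansion follows. The last assertion of the theorem is a special case of Proposition A.1. ∎

### A.5 Proof of Theorem 3.2

*Step 1: the bin size and the metric.* For $k\in\{k_0,2k_0\}$ we have $k^{-1/2}\asymp b$, which is polynomially smaller than $b^H$. Since $H\beta<1$, the oscillation of $Y$ on a block exceeds $b^Hn^{-\kappa}$ with probability $O(n^{-\kappa})$. Lemma A.5 then shows that, outside a fraction $O_{\mathbb P}(n^{-\kappa})$ of the blocks,

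$$
\frac{D_{j,1}}{\sqrt k\,b^H}=\frac{G_{j,1}}{\sqrt k\,b^H}+O(n^{-\kappa}).
$$

The Gaussian sequence on the right has summable correlations, and its law does not depend on $k$. Its empirical distribution function has variance $O(1/M)$ at each point. Hence $\operatorname{med}(k)=Cb^H(1+O_{\mathbb P}(n^{-\kappa}))$, with the same $C$ for both values of $k$.

Before rounding, $\tilde H$ therefore has a polynomially small error. With probability tending to one, $k$ takes one of two deterministic values, both asymptotic to $\delta n^{2H/(2H+1)}$. For either value, Proposition A.2 shows that the matrix in Step 2 of the definition is $\Sigma_n+O_{\mathbb P}(n^{-\kappa})$. After rounding, it takes one of a bounded number of deterministic values, all converging to $\Sigma$.

*Step 2: the moment function.* Let $\mathcal A_\theta$ be the generator of the Lévy process with exponent $\Psi_\theta$, so that $\mathcal A_\theta F(0)=m_0(\theta)$. Measure $\lambda_\pm$ in units of $\lambda_n$, and restrict $\theta$ to a small fixed neighborhood of $\theta_n$ with $\lambda_\pm\ge0$.

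The function $\mathcal A_\theta F$ and its $\theta$-derivatives have $C^1$ norms $O(\lambda_n)$. Also, $G/\sqrt{\ell'}+S_\theta\to0$ in probability. Dynkin's formula and the first bound in (A.13) give, uniformly for $\Sigma'\to\Sigma$,

$$
m(\theta,\Sigma')=m_0(\theta)+o(\lambda_n).
$$

Differentiating the characteristic function gives

$$
\begin{aligned}
\partial_\theta m&=\mathbb E\big[(\partial_\theta\mathcal A_\theta F)(G/\sqrt{\ell'}+S_\theta)\big]=\partial_\theta m_0+o(\lambda_n),\\
\partial_\Sigma m&=\frac1{2\ell'}\,\mathbb E\big[\nabla^2F(G/\sqrt{\ell'}+S_\theta)\big]=O(\lambda_n).
\end{aligned}
$$

The matrix $\hat\Sigma(\theta)$ converges to $\Sigma$ uniformly in probability, and its Lipschitz constant tends to zero. Hence both $\hat m_1$ and its Lipschitz constant are $o_{\mathbb P}(\lambda_n)$. Replacing negative intensities by zero preserves these bounds.

*Step 3: the threshold.* Apply Proposition A.2 and Step 2 with $\ell'=2\log M$. This gives $\tilde N\asymp N$ with probability tending to one, so $2\log(M/\tilde N)=\ell+O(\log\log n)$. Thus $\tilde\ell$ takes one of two deterministic values, both asymptotic to $\ell$.

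There are boundedly many possible triples $(k,\tilde\Sigma,\tilde\ell)$. It therefore suffices to prove one common expansion for each deterministic choice.

*Step 4: the iteration.* Let $\mathcal M_n=O_{\mathbb P}(\sqrt N)$ be the stochastic integral in (A.12). Proposition A.2 and the bound on $\partial_\Sigma m$ give

$$
\bar F=m_0(\theta_n)+\hat m_1(\theta_n)+\mathcal M_n/M+o_{\mathbb P}(\sqrt N/M).
$$

By (3.3), $m_0/\lambda_n$ has a smooth inverse near $\theta_n$, with bounded derivatives. By Step 2, the starting value is consistent, and (3.4) is a contraction near $\theta_n$ with constant $o_{\mathbb P}(1)$. It moves $\theta_n$ by $O_{\mathbb P}(N^{-1/2})$. After $\lceil\log n\rceil$ iterations, the result $\hat\theta$ satisfies

$$
m_0(\hat\theta)-m_0(\theta_n)=\mathcal M_n/M+o_{\mathbb P}(\sqrt N/M).
$$

Expand the ratio of the first two coordinates of (3.3). With $q_\beta=\int_0^1q^\beta$, we obtain

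$$
\sqrt N(\hat\beta_n-\beta)=N^{-1/2}\iint\mathcal I\big(q(\langle t\rangle)|x|/u\big)\,\tilde\mu(dt,dx)+o_{\mathbb P}(1), \tag{A.14}
$$

where

$$
\mathcal I(y)=\frac{\chi(y)\,(I_1/I_0-\log y)}{\beta q_\beta\,(I_2-I_1^2/I_0)} .
$$

The integrand is bounded, so the Poisson integral is asymptotically normal. Its limiting variance is

$$
\frac{\int\chi(y)^2(\log y-I_1/I_0)^2\,y^{-1-\beta}dy}{\beta q_\beta\,(I_2-I_1^2/I_0)^2}. \tag{A.15}
$$

This proves part 1.

*Step 5: efficiency.* Let $\chi\uparrow1_{(1,\infty)}$, and use Lemma A.4 to let $q\to1$ in measure. By dominated convergence,

$$
\mathcal I(q(t)|x|)\to s_*(x):=\beta(1-\beta\log|x|)1_{|x|>1}\quad\text{in }L^2(dt\otimes\nu_*),
$$

uniformly on each $\mathcal C_K$. We have $\|s_*\|^2=\beta^2$. Assumption 2.3 gives

$$
\int_{u<|x|\le1}s_*(x/u)\,\nu(dx)=O(u^{-\beta'}+\log n)=o(\sqrt N).
$$

Hence $\sqrt N(\beta_n^{\rm Hill}-\beta)=\Delta_n(s_*)+o_{\mathbb P}(1)$.

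For each integer $j$ we can therefore find a design and an $n_j>n_{j-1}$ such that

$$
\sup_{\mathcal C_j}\mathbb P\big(\sqrt{N_n}\,|\hat\beta_n-\beta_n^{\rm Hill}|>1/j\big)\le1/j\qquad\text{for all }n\ge n_j .
$$

Using the $j$th design for $n_j\le n<n_{j+1}$ proves part 2. ∎

### A.6 Proof of Corollary 3.1

The upper bound follows from Theorem 3.2(2).

For the lower bound, fix a model and take $s(x)=z(1/\beta-\log|x|)$ with $z\in\mathbb R$. The perturbed measure satisfies Assumption 2.3 with index $\beta+z/\sqrt{N_n}$ and with intensities converging to $A_\pm$. Its effective sample size is $N_n(1+o(1))$. If $K$ is large enough for the fixed model to satisfy the constraints of $\mathcal C_K$ strictly, the perturbed models belong to $\mathcal C_K$ for large $n$.

By Theorem 3.1, this family is LAN in $z$ with Fisher information $1/\beta^2$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) gives, for any estimators $T_n$,

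$$
\sup_{\mathcal S\subset\mathbb R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{z\in\mathcal S}\ \mathbb E_z\,\mathsf l\Big(\frac{\sqrt{N_n}\,(T_n-\beta)-z}\beta\Big)\ge\mathbb E\,\mathsf l(\mathcal N(0,1)).
$$

The family varies only the Lévy measure, so the bound also holds when the rest of the model is known. ∎
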